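# THE NUMERICAL EMBEDDING METHOD AND THE COMPLEXITY OF THE COMPLEMENTARITY PROBLEM WITH A CUBIC UNIFORM P-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a uniform P-function, the numerical embedding method has a unique solution curve without turning points. We determine how hard it is to find the end of this curve. Consider the complementarity problem on the unit box for a polynomial map of fixed degree $D\ge3$. The map is given by its rational coefficients, and it is promised to be a uniform P-function with a modulus given in binary. We prove that approximating the solution is polynomial-time equivalent to the Sink-of-Verifiable-Line problem, and hence complete for the class PromiseUEOPL. Hardness holds for cubic maps and accuracy $1/10$, even if all Jacobians on the box are $P_*(\kappa)$-matrices for a prescribed $\kappa>0$. Under known cryptographic assumptions, the problem therefore has no polynomial-time algorithm. Degrees one and two remain open.

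*Key words:* Nonlinear complementarity problem, Uniform P-function, Numerical embedding method, Computational complexity.

## 1. Introduction

Uniform P-functions form a classical family of well-posed complementarity problems. The solution is unique and stable, and it can be approached by Newton methods [2] or by continuation [3]. Zhang and Wang [1] proved that, when the Jacobian is Lipschitz continuous, the embedding equation has exactly one solution curve. This curve joins the starting point to the solution and has no turning point.

These results do not tell us whether the solution can be found in polynomial time. Two subclasses are tractable. Monotone problems can be treated by the ellipsoid method [7], and linear problems with a $P_*(\kappa)$-matrix can be solved in time polynomial in $\kappa$ and the input length [6].

Fearnley, Gordon, Mehta and Savani [8] introduced the class UEOPL, and its promise version, for problems that are solved by following a unique path with an increasing potential. They showed that it contains the P-matrix linear complementarity problem. Their complete problem, One-Permutation Discrete Contraction, is specified by Boolean circuits.

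Recently, hardness has been established for several neighbouring problems. These include KKT points of quadratic programs [11], bimatrix games with a unique equilibrium [12] and, under cryptographic assumptions, Tarski fixed points [13]. Unique sink orientations are now known to need superpolynomially many queries [14]. None of these results gives hardness for explicit P-functions. Query lower bounds cannot do so for polynomials of fixed degree, since polynomially many evaluations reveal all the coefficients.

In this paper we study three questions. Can the solution curve be turned into a discrete path whose points are unique and can be verified exactly? Conversely, can the end of every such path be read from a complementarity problem with an explicit uniform P-function? Does it help if the Jacobians are almost positive semidefinite?

For polynomial maps of fixed degree $D\ge3$ on the unit box, the answers are yes, yes and no (Theorems 3.1, 5.6 and 5.7). Thus the cubic problem is complete for PromiseUEOPL. We know of no earlier complete problem for this class whose input is only a list of coefficients. Corollary 5.8 transfers the hardness to piecewise polynomial problems on the orthant which satisfy all the hypotheses of [1]. Our instances have an exponentially large ratio of Lipschitz constant to modulus, so the results do not exclude running times polynomial in this ratio.

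Some of our tools have known origins. The recursion in Section 4 is a continuous form of Bennett's pebbling strategy [15], as used in [8, 9, 10]. Solving the equations in one fixed order is the idea behind the complete problem of [8]. The substitution in Lemma 5.4 comes from the reduction of the Jacobian conjecture to degree three [16]. Lemma 5.5 uses the uncertainty principle for matrices without vanishing minors, as in [17]. The central step is Lemma 5.3, which turns a condition that holds only near partial solutions into one that holds on a whole box.

## 2. Preliminaries

We use the maximum norm and the induced operator norms. We write $e=(1,\dots,1)^T$, $s_+=\max(s,0)$ and $v_{>k}=(v_{k+1},v_{k+2},\dots)$, and similarly $v_{\ge k}$. Scalar functions act on vectors componentwise.

Let $Q=[0,1]^n$ and let $f:Q\to R^n$ be continuous. The complementarity problem on $Q$ is to find $y\in Q$ such that
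$$y_i>0\Rightarrow f_i(y)\le0,\qquad y_i<1\Rightarrow f_i(y)\ge0\qquad(i=1,\dots,n).\tag{2.1}$$
A solution exists by Brouwer's theorem.

**Definition 2.1.** *A map $f$ is a P-function on a set if $\max_i(y_i-y_i')(f_i(y)-f_i(y'))>0$ for all distinct $y,y'$ in the set. It is a uniform P-function with modulus $\alpha>0$ if this maximum is at least $\alpha\|y-y'\|^2$. A matrix $J$ is a P-matrix if $v\mapsto Jv$ is a P-function. It is a $P_*(\kappa)$-matrix if*
$$v^TJv+4\kappa\sum_i\big(v_i(Jv)_i\big)_+\ge0\quad\text{for all }v.$$

The $P_*(0)$-matrices are the positive semidefinite matrices.

**Theorem 2.2.**$^{[4][5]}$ *A continuously differentiable map on a box whose Jacobian is everywhere a P-matrix is a P-function.*

We need a quantitative form.

**Lemma 2.3.** *Let $f$ be continuously differentiable on $Q$. Suppose that $\|f'(y)\|\le L$ and $\max_iv_i(f'(y)v)_i\ge a\|v\|^2$ for all $y\in Q$ and all $v$, where $a>0$. Then $f$ is a uniform P-function on $Q$ with modulus $a^2/(16L)$.*

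*Proof.* Let $s=\|y-y'\|>0$. Obtain $y''$ from $y$ by resetting to $y_i'$ each coordinate with $|y_i-y'_i|<as/(4L)$, and put $u=y''-y'$. Since $a\le L$, we have $\|u\|=s$. Choose a rank-one matrix $E$ with $\|E\|=a/2$ and $Eu=(as/2)\operatorname{sign}u$.

By Theorem 2.2, the map $x\mapsto f(x)-Ex$ is a P-function. Hence some $i$ has $u_i\ne0$ and $\operatorname{sign}(u_i)(f_i(y'')-f_i(y'))>as/2$. Replacing $y''$ by $y$ loses at most $as/4$, and $|u_i|=|y_i-y_i'|\ge as/(4L)$. $\square$

For a nondecreasing 1-Lipschitz function $\theta:R\to[0,1]$, define
$$F_\theta(x)=f(\theta(x))+x-\theta(x),\qquad x\in R^n.\tag{2.2}$$
If $\theta$ is the projection $\Pi$ onto $[0,1]$, this is the Minty map of [1, 2] for the box. A point $y$ solves (2.1) exactly when $y=\Pi(x)$ for a zero $x$ of $F_\Pi$.

We also use the average $\theta_h(s)$ of $\Pi$ over $[s-h,s+h]$, where $0<h<1/2$. It is piecewise quadratic with a Lipschitz derivative. It satisfies $|\theta_h-\Pi|\le h$, and it is the identity on $[h,1-h]$.

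**Lemma 2.4.** *If $f$ is an $L$-Lipschitz uniform P-function on $Q$ with modulus $\alpha$, then $F_\theta$ is a uniform P-function on $R^n$ with modulus $\alpha_0=\alpha/(2L+2)^2$. In particular,*
$$\|F_\theta(x)-F_\theta(x')\|\ge\alpha_0\|x-x'\|.\tag{2.3}$$

*Proof.* Put $v=x-x'\ne0$, $u=\theta(x)-\theta(x')$ and $w=f(\theta(x))-f(\theta(x'))$. Each $u_i$ lies between $0$ and $v_i$.

If $\|u\|\ge\|v\|/(2L+2)$, choose $i$ with $u_iw_i\ge\alpha\|u\|^2$. Then $v_i(w+v-u)_i\ge u_iw_i\ge\alpha_0\|v\|^2$. Otherwise choose $i$ with $|v_i|=\|v\|$. Then $v_i(w+v-u)_i\ge\|v\|^2/2$, and $\alpha_0\le1/2$ because $\alpha\le L$. $\square$

So (2.1) has a unique solution $y^*$. We now define the two computational problems.

**Definition 2.5.** *Fix an integer $D$. An instance of* UP($D$) *consists of the rational coefficients of a polynomial map $f:R^n\to R^n$ of degree at most $D$ and rationals $\alpha,\varepsilon>0$, all in binary. It is promised that $f$ is a uniform P-function on $Q$ with modulus $\alpha$. The task is to find $y$ with $\|y-y^*\|\le\varepsilon$.*

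**Definition 2.6.**$^{[9]}$ *An instance of Sink-of-Verifiable-Line* (SVL) *consists of $a_0\in\{0,1\}^m$, an integer $T$ in binary, and Boolean circuits $S$ and $V$. Put $a_{i+1}=S(a_i)$. It is promised that, for $0\le i\le T$, we have $V(a,i)=1$ if and only if $a=a_i$. The task is to find $a_T$.*

Our reductions are deterministic polynomial-time many-one reductions which preserve the promises.

SVL is complete for the class PromiseUEOPL of [8]. Membership follows from the pebbling reductions in [8, 9, 10]. For hardness, take a single path whose vertices can be recognized and carry a strictly increasing integer potential starting at $0$. Let $a_i$ consist of $i$ and the last vertex of potential at most $i$. This pair can be verified by inspecting the vertex and its successor.

**Theorem 2.7.**$^{[9]}$ *Assume that indistinguishability obfuscation and injective one-way functions exist, both with subexponential security. Then* SVL *has no polynomial-time algorithm, even a randomized one.*

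We call a positive rational number *admissible* if it is computed from the instance in polynomial time. It may be exponentially large or small. The letter $C$ denotes admissible numbers, at least $1$, which may change from line to line.

## 3. The Discretization of the Following Path

Approximate points of a curve are not unique, so they cannot serve as the vertices $a_i$. We avoid this difficulty by following a piecewise affine approximation exactly.

**Theorem 3.1.** *For every fixed $D$, the problem* UP($D$) *reduces to* SVL.

*Proof.* The coefficients give an admissible Lipschitz constant $L$ of $f$ on $Q$. Choose an admissible $h<1/2$ with $(L+1)h\le\alpha_0\varepsilon/2$, and put $F=F_{\theta_h}$. Then $F'$ has an admissible Lipschitz constant $H$, and $\|F'(x)^{-1}\|\le1/\alpha_0$ by (2.3).

Choose an admissible $\Delta\le\min\{\varepsilon,\alpha_0/(4nH)\}$. Let $\bar F$ interpolate $F$ affinely on the Freudenthal triangulation of the grid $\Delta Z^n$. A simplex containing $x$ is found by sorting the fractional parts of $x/\Delta$, so $\bar F$ can be evaluated exactly in polynomial time.

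Each simplex has diameter $\Delta$ and an edge in every coordinate direction. Hence $\|\bar F'-F'\|\le nH\Delta\le\alpha_0/4$ on each simplex, and
$$\|\bar F(x)-\bar F(x')\|\ge\tfrac34\alpha_0\|x-x'\|,\qquad\|\bar F(x)-F(x)\|\le\alpha_0\Delta/4.\tag{3.1}$$
Choose an admissible integer $T\ge16H\|F(0)\|/\alpha_0^2$, and consider the embedding equations
$$\bar F(x)+(k/T-1)F(0)=0,\qquad k=0,\dots,T.\tag{3.2}$$
Each has at most one solution $x^k$, and $x^0=0$. Given $x^k$ with $k<T$, consider the map
$$x\mapsto x-F'(x^k)^{-1}\big[\bar F(x)+((k+1)/T-1)F(0)\big].\tag{3.3}$$
It is a $1/2$-contraction on the ball of radius $\alpha_0/(4H)$ about $x^k$. It moves the centre by at most a quarter of the radius. So it has a fixed point, which is $x^{k+1}$.

By (3.1), $\|x^k\|\le2\|F(0)\|/\alpha_0$. Also, $x^k$ solves the nonsingular affine system belonging to one simplex, and this system has polynomial bit length. By Cramer's rule, the numerators and denominators of the coordinates of $x^k$ have at most $B$ bits, with a polynomial bound $B$ independent of $k$.

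Polynomially many steps of (3.3), rounded to polynomially many bits, give $x^{k+1}$ within $2^{-2B-2}$. Continued fractions then recover $x^{k+1}$ exactly [18, Chapter 6].

Let $a_k$ be a fixed-length encoding of $x^k$ in lowest terms. The computation just described gives the circuit $S$. The circuit $V$ checks the encoding and equation (3.2). This is an instance of SVL. Finally,
$$\|F_\Pi(x^T)\|\le(L+1)h+\alpha_0\Delta/4\le\alpha_0\varepsilon,$$
so $\|\Pi(x^T)-y^*\|\le\varepsilon$ by (2.3). $\square$

## 4. The Polynomial Equations of a Verifiable Line

We turn to the converse, and fix an instance of SVL. Replacing $a_i$ by $(a_{\min(i,T)},i)$, we may assume that $T=2^d-1$ with $d\ge1$.

Write $S$ and $V$ with AND and NOT gates, and interpret these as $st$ and $1-s$. The circuits then accept inputs in $[0,1]$, and all their values lie in $[0,1]$.

For $a<b$ put
$$\chi_{a,b}(s)=\frac{2}{(b-a)^2}\Big[(s-a)_+^2-2\Big(s-\frac{a+b}2\Big)_+^2+(s-b)_+^2\Big].$$
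This function is nondecreasing. It equals $0$ for $s\le a$ and $1$ for $s\ge b$. Define
$$\rho=\chi_{2/5,3/5},\qquad\pi=1-\chi_{1/5,2/5}+\chi_{3/5,4/5}.$$
Both take values in $[0,1]$, and $\pi(s)>0$ implies $\rho(s)\in\{0,1\}$.

Let $\sigma(s)$ be the unique real root $z$ of
$$z^3+(1+s^2)z-3s=0.\tag{4.1}$$
Then $\sigma(0)=0$, $\sigma(1)=1$ and $|\sigma|\le3/2$. Moreover $\sigma'(s)=q(s,\sigma(s))$, where
$$q(s,z)=\frac{3-2sz}{1+s^2+3z^2}.$$
We have $|q|\le3$, and both partial derivatives of $q$ are bounded on $R^2$.

In this section $n=dm$, and $X=(X^1,\dots,X^d)$ with $X^k\in R^m$. Start with $b^d=a_0$ and $E_d=1$. For $k=d,\dots,1$ define
$$\begin{aligned}
Y^k&=\rho(\sigma(X^k)),\\
h_k&=V(Y^k;c_d,\dots,c_{k+1},1,0,\dots,0)\prod_{i=1}^m\pi(\sigma(X_i^k)),\\
c_k&=\rho(h_k),\qquad b^{k-1}=(1-c_k)b^k+c_kY^k,\qquad E_{k-1}=E_k\,\pi(h_k).
\end{aligned}\tag{4.2}$$
The second argument of $V$ lists $d$ binary digits, the most significant first. Put
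$$\lambda_k=\chi_{(k-1)/d,\,k/d}(E_k),\qquad\omega_k=\chi_{0,1/5}(h_k),\qquad i_k=\sum_{l>k}c_l2^{l-1},$$
and finally
$$\varphi^k(X)=\lambda_k\big[\omega_kY^k+(1-\omega_k)S(b^0)\big].\tag{4.3}$$

The block $X^k$ is meant to hold the vertex $2^{k-1}$ steps after $b^k$. Until it does, the lower blocks compute that vertex. Afterwards they are used again for the next part of the line. Observe that $E_k$, $\lambda_k$ and $i_k$ depend only on $X^{k+1},\dots,X^d$.

**Lemma 4.1.** *Suppose $X^j=\varphi^j(X)$ for all $j<k$. Then $\varphi^k(X)=0$ if $\lambda_k=0$, and*
$$\varphi^k(X)=\lambda_k\,a_{i_k+2^{k-1}}\quad\text{if }\lambda_k>0.$$

*Proof.* For arbitrary $X$, downward induction on $k$ gives the following facts whenever $E_k>0$:

(i) $c_l\in\{0,1\}$ for $l>k$, and $b^k=a_{i_k}$;

(ii) if $k\ge1$ and $h_k>0$, then $Y^k=a_{i_k+2^{k-1}}$.

Indeed, $h_k>0$ makes $Y^k$ Boolean, so (ii) follows from (i) and the promise. If $E_{k-1}>0$, then $c_k$ is Boolean, and $c_k=1$ implies $h_k>0$. This gives (i) for $k-1$.

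We now prove the lemma by upward induction on $k$. Let $\lambda_k>0$, so that $E_k>(k-1)/d$. If $\omega_k>0$, then $Y^k=a_{i_k+2^{k-1}}$ by (ii). It remains to show that $S(b^0)$ is the same vertex when $\omega_k<1$.

In that case $h_k<1/5$, so $c_k=0$ and $E_{k-1}=E_k$. Consider $j=k-1,\dots,1$ in turn. From $E_j=E_k>j/d$ we get $\lambda_j=1$. The induction hypothesis gives $X^j=a_{i_j+2^{j-1}}$. Hence $h_j=c_j=1$ and $E_{j-1}=E_j$.

We arrive at $E_0>0$ and $i_0=i_k+2^{k-1}-1$. By (i), $S(b^0)=a_{i_k+2^{k-1}}$. $\square$

Put $g(X)=X-\varphi(X)$, and number the scalar coordinates $1,\dots,n$, beginning with the block $X^1$. Let
$$\Sigma_k=\{X\mid g_j(X)=0\text{ for }j<k\},\qquad1\le k\le n+1.$$

We have $\varphi=\Phi\circ\sigma$, where $\Phi$ is a circuit of polynomial size. Its gates are affine functions, products and the function $s_+^2$. On $[-3/2,3/2]^n$ all gate values lie in $[-3,3]$. By the chain rule, $g'$ is bounded by $C$ and is $C$-Lipschitz on $R^n$.

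**Lemma 4.2.** *The map $g$ has a unique zero $X^*$, whose first block is $a_T$. For $k\le n$, the leading principal minors of $g'$ of orders at most $k$ equal $1$ on $\Sigma_k$. For all $X$ and $2\le k\le n+1$,*
$$\operatorname{dist}(X,\Sigma_k)\le C\max_{j<k}|g_j(X)|.\tag{4.4}$$

*Proof.* By Lemma 4.1, there are functions $\psi_k$ with
$$g_k(X)=X_k-\psi_k(X_{>k})\quad\text{on }\Sigma_k.\tag{4.5}$$
With $e_k$ the $k$th unit vector, define continuously differentiable maps by
$$R_1(X)=X,\qquad R_{k+1}(X)=R_k\big(X-g_k(R_k(X))e_k\big).$$
By induction and (4.5), $R_k(X)$ is the unique point of $\Sigma_k$ which agrees with $X$ in the coordinates $k,\dots,n$. In particular, $\Sigma_{n+1}$ is a single point $X^*$. Applying Lemma 4.1 at $X^*$ to the blocks $d,\dots,1$ in turn gives $\lambda_l=h_l=c_l=1$ for every $l$. So the first block is $a_{2^d-1}$.

Let $D_k$ be the leading principal minor of order $k$, with $D_0=1$. Suppose $D_{k-1}=1$ on $\Sigma_k$. The Schur complement formula and (4.5) give
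$$D_k/D_{k-1}=\partial(g_k\circ R_k)/\partial X_k=1\quad\text{on }\Sigma_k.$$
This proves the assertion on the minors.

Differentiate the identities $g_j\circ R_k=0$, $j<k$. Since $D_{k-1}=1$, Cramer's rule gives $\|R_k'\|\le C$, with one $C$ for all $k$. Consequently,
$$\begin{aligned}\|X-R_{k+1}(X)\|&\le\|X-R_k(X)\|+C|g_k(R_k(X))|\\&\le(1+C^2)\|X-R_k(X)\|+C|g_k(X)|.\end{aligned}$$
At most $n$ iterations give (4.4) with an admissible number. $\square$

For a map $r:R^N\to R^N$, write
$$Z_k(x)=\{v\mid r_j'(x)v=0\text{ for }j<k\}.$$

**Definition 4.3.** *The map $r$ is successively regular with parameters $(\delta,C,p_0)$ if the following holds for every $k$ and every $x\in R^N$ with $|r_j(x)|\le\delta$ for $j<k$. There are a number $p\ge p_0$ and a linear form $\ell_k$ of norm at most $C$, both depending on $x$, such that*
$$r_k'(x)v=p\,\big(v_k-\ell_k(v_{>k})\big)\qquad\text{for all }v\in Z_k(x).\tag{4.6}$$

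It is important that $x$ ranges over all of $R^N$, because the variables will later be scaled by factors depending on $C$.

**Theorem 4.4.** *One can compute in polynomial time a polynomial map $r:R^N\to R^N$ of degree at most three, in variables $x=(z,X)$, and admissible numbers $\delta\le1$ and $C$, such that:*

(1) *$r$ is successively regular with parameters $(\delta,C,1/3)$;*

(2) *$r$ has a zero $\tilde x=(\tilde z,\tilde X)$ with $\|\tilde x\|\le C$ and $\|\tilde X^1-a_T\|\le1/4$.*

*Proof.* By Lemma 4.2 and the bounds on $g'$, there is an admissible $\eta\le1$ with the following two properties.

(a) If $|g_j(X)|\le2\eta$ for $j<k$ and $\|J-g'(X)\|\le2\eta$, then the leading principal minors of $J$ of orders at most $k$ lie in $[1/2,3/2]$.

(b) If $\|g(X)\|\le\eta$, then $\|X-X^*\|\le1/4$.

We first remove the gates $s_+^2$ by the Newton–Schulz sign iteration
$$t_0(s)=s,\qquad t_{l+1}=t_l(3-t_l^2)/2.$$
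Each $t_l$ is odd. On $[0,1]$ it is increasing and concave, with values in $[0,1]$. One step multiplies $(1-t)/t$ by $(2-t-t^2)/(3-t^2)\le2/3$. Hence, for $0<s\le1$,
$$1-t_l(s)\le\frac{(2/3)^l}{s},\qquad0\le t_l'(s)\le\frac{1-t_l(s/2)}{s/2}\le\frac{4(2/3)^l}{s^2}.$$
So $s^2(1+t_l(s/4))/2$ approximates $s_+^2$ on $[-4,4]$ within $O((2/3)^l)$, both in value and in derivative. It is computed by $O(l)$ affine and product gates with bounded values.

Substitute this approximation in $\Phi$. By induction over the original gates, the errors in values and gradients are at most $C(2/3)^l$, with $C$ independent of $l$, provided that this bound is below $1$. For a polynomially large $l$ we thus obtain a circuit $\tilde\Phi$ of affine and product gates such that $\tilde\varphi=\tilde\Phi\circ\sigma$ satisfies
$$\|\tilde\varphi-\varphi\|\le\eta,\qquad\|\tilde\varphi'-\varphi'\|\le\eta\qquad\text{on }R^n.\tag{4.7}$$

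Introduce one variable $z_j$ for each input and each gate of $\tilde\Phi$, in order of evaluation. The components of $r$ are, in this order,
$$\begin{array}{ll}
z_j^3+(1+X_j^2)z_j-3X_j&\text{for the inputs }j=1,\dots,n,\\[2pt]
z_j-(\text{the operation of gate }j\text{ on the earlier }z\text{'s})&\text{for the gates},\\[2pt]
X_k-z_{o(k)}&\text{for }k=1,\dots,n.
\end{array}$$
Here $o(k)$ is the $k$th output gate. For given $X$, the first two groups have a unique solution $z(X)$, and both $z(X)$ and $z'(X)$ are bounded by $C$ on $R^n$.

Suppose that $|r_j(x)|\le\delta$ for an initial segment of the first two groups. For the indices in this segment we have $|z_j-z_j(X)|\le C\delta$. The corresponding linearized equations express $v_j$ as a linear form in the $X$-part $v_X$ of $v$, and this form is within $C\delta$ of $z_j'(X)$. For the inputs, these facts follow from $\partial r_j/\partial z_j\ge1$ and the bounds on $q$. For the gates they follow by induction. Here $C$ does not depend on $\delta$, as long as $C\delta\le1$. We fix an admissible $\delta$ with $(C+1)\delta\le\eta$.

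We now check (4.6). For an input it holds with $p=1+X_j^2+3z_j^2$ and the form $q(X_j,z_j)(v_X)_j$. For a gate it holds with $p=1$, since the arguments of the gate are bounded and their variations are bounded forms in $v_X$.

For the $k$th equation of the last group, eliminating the $z$-part of $v$ leaves a matrix $J$ acting on $v_X$. By (4.7), we have $\|J-g'(X)\|\le2\eta$ and $|g_j(X)|\le2\eta$ for $j<k$. By (a), the $k$th pivot of $J$ is at least $1/3$, and Cramer's rule bounds the form in (4.6). This proves (1).

Since $\|\tilde\varphi\|\le2$, Brouwer's theorem gives a point $\tilde X=\tilde\varphi(\tilde X)$. Then $\tilde x=(z(\tilde X),\tilde X)$ is a zero of $r$, and (2) follows from (4.7) and (b). $\square$

## 5. The Construction of the Cubic Uniform P-Function

Theorem 4.4 controls the Jacobian for one order of elimination, and only where the earlier equations nearly hold. We need the P-matrix property at every point of a box. The following notion connects the two.

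**Definition 5.1.** *A pair of vectors $(v,w)$ is $(\nu,\mu)$-aligned if*
$$\|w\|\ge\mu\|v\|,\qquad v_iw_i\ge-\nu\|v\|\|w\|\quad\text{for all }i.$$
*A map $G:R^N\to R^N$ is $(\nu,\mu)$-aligned if $(v,G'(x)v)$ is $(\nu,\mu)$-aligned for all $v$ and all $x\in[-1,1]^N$.*

**Lemma 5.2.** *Let $0<\gamma\le1/100$, $\nu\ge0$, $2\nu^2\le\gamma$ and $0<\mu\le1$. Let $(v,w)$ be $(\nu,\mu)$-aligned.*

(1) *If $\lambda\ge0$, then $(v,w+\lambda v)$ is $(\nu+\gamma,\mu/2)$-aligned.*

(2) *If $\|\hat v-v\|\le\gamma\|v\|$ and $\|\hat w-w\|\le\gamma\|w\|$, then $(\hat v,\hat w)$ is $(\nu+4\gamma,\mu/2)$-aligned.*

(3) *For any vector $\tau$ and any $K\ge1$, the pair $((\tau,v),(K\tau,w))$ is $(\nu,\mu)$-aligned.*

*Proof.* For (1), consider a largest coordinate of the larger of $w$ and $\lambda v$. It gives
$$\|w+\lambda v\|\ge(1-\nu)\max\{\|w\|,\lambda\|v\|\}.$$
Also $v_i(w_i+\lambda v_i)\ge v_iw_i$, and $\nu/(1-\nu)\le\nu+2\nu^2$.

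For (2), we have $\hat v_i\hat w_i\ge-(\nu+2\gamma+\gamma^2)\|v\|\|w\|$. It remains to note that $(\nu+2\gamma+\gamma^2)/(1-\gamma)^2\le\nu+4\gamma$ and $(1-\gamma)/(1+\gamma)\ge1/2$.

Part (3) is immediate. $\square$

Let $r,N,\delta,C$ be as in Theorem 4.4, and let $\kappa\in(0,1]$ be a rational number, regarded as part of the instance. Fix the admissible numbers
$$\bar N=1000(N+1)^8,\qquad\beta=\bar N^{-\bar N^2},\qquad\gamma=\kappa\beta^6.\tag{5.1}$$
Every value of $\nu$ below is at most $8(N+1)\gamma$, so Lemma 5.2 applies.

Substitute $\Lambda_kx_k$ for $x_k$ in $r$, where $\Lambda_k=(3C/\gamma)^{N-k+1}$, and keep the name $r$. The new map is successively regular with parameters $(\delta,\gamma,1)$. The zero $\tilde x$ becomes a zero $x^*$ with $\|x^*\|\le\gamma$.

**Lemma 5.3.** *One can compute in polynomial time a polynomial map $G:R^N\to R^N$ of degree at most seven which vanishes at $x^*$ and is $(8(N-1)\gamma,\,4^{1-N})$-aligned.*

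*Proof.* Let $B\ge1$ be an admissible bound for all $|r_k|$ and $\|r_k'\|$ on $[-1,1]^N$. Put $G^N=r_N$ and $B_N=B$. For $k=N-1,\dots,1$ define
$$G^k(x)=\Big(K_kr_k(x),\ \ G^{k+1}(x)+A_k\,r_k(x)^2\,x_{>k}\Big)\in R^{N-k+1},\tag{5.2}$$
where
$$A_k=\frac{B_{k+1}}{\gamma\delta^2},\qquad K_k=\frac{B_{k+1}+2A_kB}{\gamma},\qquad B_k=K_kB+B_{k+1}+3A_kB^2.$$
Then $\|(G^k)'\|\le B_k$ on the box. The ratio $B_k/B_{k+1}$ is an admissible number independent of $k$, so all these numbers have polynomial length. Each $G^k$ has degree at most seven and vanishes at $x^*$.

Put $\nu_k=8(N-k)\gamma$ and $\mu_k=4^{k-N}$. We prove the following assertion by downward induction on $k$.

*If $x\in[-1,1]^N$, $|r_j(x)|\le\delta$ for $j<k$, and $v\in Z_k(x)$, then the pair $(v_{\ge k},(G^k)'(x)v)$ is $(\nu_k,\mu_k)$-aligned.*

For $k=1$ the conditions on $r_j$ and $v$ are empty, so the assertion gives the lemma with $G=G^1$. For $k=N$ it follows from $r_N'(x)v=pv_N$ with $p\ge1$.

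Let $k<N$. Formula (4.6) holds at $x$ for all indices up to $k$. Hence, for $l\le k+1$, the space $Z_l(x)$ is described by the equations $u_j=\ell_j(u_{>j})$, $j<l$. Its elements are therefore parametrized by $u_{\ge l}$, and $\|u\|=\|u_{\ge l}\|$ because $\gamma\le1$.

Let $u\in Z_{k+1}(x)$ have $u_{>k}=v_{>k}$, and put $\tau=v_k-\ell_k(v_{>k})$. Then
$$\|u\|=\|v_{>k}\|,\qquad\|v-u\|=|\tau|,\qquad r_k'(x)v=p\tau\quad\text{with }p\ge1.$$
Define
$$\lambda=A_kr_k(x)^2,\qquad w=(G^{k+1})'(x)u+\lambda v_{>k}.$$

We claim that $(v_{>k},w)$ is $(\nu_{k+1}+4\gamma,\mu_{k+1}/2)$-aligned. If $|r_k(x)|\le\delta$, this follows from the induction hypothesis for $u$ and Lemma 5.2(1). If $|r_k(x)|>\delta$, then $\lambda\ge B_{k+1}/\gamma\ge1$ and $\|w-\lambda v_{>k}\|\le\gamma\|\lambda v_{>k}\|$. The claim then follows from Lemma 5.2(2), applied to the $(0,1)$-aligned pair $(v_{>k},\lambda v_{>k})$.

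By Lemma 5.2(3), the pair
$$\big((\tau,v_{>k}),\ (K_kp\tau,w)\big)\tag{5.3}$$
is aligned with the same parameters. The vector $v_{\ge k}$ differs from its first member by at most $\gamma\|v_{>k}\|$. By (5.2), the vector $(G^k)'(x)v$ differs from its second member by
$$\big\|(G^{k+1})'(x)(v-u)+2A_kr_k(x)\,p\tau\,x_{>k}\big\|\le(B_{k+1}+2A_kB)\,p|\tau|=\gamma K_kp|\tau|.$$
Applying Lemma 5.2(2) to (5.3) completes the induction. $\square$

**Lemma 5.4.** *One can compute in polynomial time a polynomial map $G:R^M\to R^M$ of degree at most three, with $M\le\bar N$, which is $(\nu,\mu)$-aligned for*
$$\nu=8(N+1)\gamma,\qquad\mu=4^{-N-1}.$$
*It has a zero $\xi^*$ with $\|\xi^*\|\le\gamma$ whose last $N$ coordinates are $x^*$.*

*Proof.* Start from Lemma 5.3, and perform the following step for $D=7,6,5,4$.

Write each term of degree $D$, in each component of $G$, as $c_jP_j(x)Q_j(x)$. Here $P_j$ and $Q_j$ are monic monomials of degrees $2$ and $D-2$. Put $\zeta=\gamma/5$, introduce new variables $s_j,t_j$, and set
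$$U_j=s_j-\zeta P_j(x),\qquad V_j=t_j-\zeta Q_j(x).$$
Subtract $c_j\zeta^{-2}U_jV_j$ from the component containing the term. Place the new variables first, with the components $KU_j$ and $KV_j$, where
$$K=1+4\gamma^{-1}\zeta^{-2}\sum_j|c_j|.$$
The terms of degree $D$ cancel, and the new map $\hat G$ has degree at most $D-1$. The given zero extends, by $U=V=0$, to a zero of norm at most $\gamma$.

At a point of the enlarged box, take a direction $\hat v$ with $x$-part $v$. Let $\tau$ be the derivative of $(U,V)$ in this direction. Since $\|P_j'\|,\|Q_j'\|\le5$ and $|U_j|,|V_j|\le2$, we have
$$\|\hat v-(\tau,v)\|\le\gamma\|v\|,\qquad\|\hat G'\hat v-(K\tau,G'v)\|\le\gamma K\|\tau\|.$$
By Lemma 5.2(3) and (2), the step adds $4\gamma$ to $\nu$ and halves $\mu$.

Initially there are at most $(N+1)^8$ terms. Each step multiplies their number by at most seven and adds at most two variables per term. Hence $M\le N+800(N+1)^8\le\bar N$. $\square$

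An aligned map need not be a P-function, but it becomes one after a linear change of coordinates. Let
$$W=(i^{\,j-1})_{i,j=1}^M.$$
By Descartes' rule of signs, every square submatrix of $W$ is nonsingular. So any $M$ rows taken from $I$ and $W$ form a nonsingular integer matrix. By Cramer's rule, its inverse has norm at most $M!\,M^{(M-1)^2}\le1/\beta$. The same holds for $W^T$. We also have $\|W\|\le1/\beta$, $2M\le1/\beta$ and $\nu\le\kappa\beta^5$.

With $G$ from Lemma 5.4, define
$$f^0(y)=\beta^{-1}W^TG\big(\beta W(y-e/2)\big).\tag{5.4}$$

**Lemma 5.5.** *Let $y\in[0,1]^M$, $J=(f^0)'(y)$ and $P(v)=\max_iv_i(Jv)_i$. Then, for all $v$,*
$$P(v)\ge\beta^4\mu\|v\|^2,\qquad v^TJv\ge-\kappa P(v).\tag{5.5}$$

*Proof.* The argument $\xi$ of $G$ in (5.4) lies in $[-1,1]^M$. Let $v\ne0$, and put $w=G'(\xi)Wv$ and $t=\|v\|\|w\|$. Then $Jv=W^Tw$, and alignment gives
$$\|w\|\ge\mu\|Wv\|\ge\mu\beta\|v\|,\qquad(Wv)_iw_i\ge-\nu\beta^{-1}t\ge-\kappa\beta^4t.\tag{5.6}$$

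Among any $M$ of the $2M$ entries of $(v,Wv)$, one has modulus at least $\beta\|v\|$. So at least $M+1$ entries have this property. Likewise, at least $M+1$ entries of $(W^Tw,w)$ have modulus at least $\beta\|w\|$. The two sets of positions intersect. Hence one of the $2M$ numbers
$$v_i(W^Tw)_i,\qquad-(Wv)_iw_i\qquad(i=1,\dots,M)$$
has modulus at least $\beta^2t$.

These numbers sum to zero, so one of them is at least $\beta^2t/(2M)\ge\beta^3t$. By (5.6), it cannot belong to the second family. Thus $P(v)\ge\beta^3t\ge\beta^4\mu\|v\|^2$. Finally,
$$v^TJv=\sum_i(Wv)_iw_i\ge-M\kappa\beta^4t\ge-\kappa\beta^3t\ge-\kappa P(v).\qquad\square$$

**Theorem 5.6.** *From an instance of* SVL *and a rational $\kappa\in(0,1]$, one can compute in polynomial time a polynomial map $f$ of degree at most three and a rational $\alpha>0$ such that:*

(1) *$f$ is a uniform P-function with modulus $\alpha$ on the unit box $Q$;*

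(2) *$f'$ is a $P_*(\kappa)$-matrix at every point of $Q$;*

(3) *$f$ has a zero $y^*$ with all coordinates in $[1/8,7/8]$, and rounding the last $m$ coordinates of any point within $1/10$ of $y^*$ gives $a_T$.*

*The dimension is bounded by a polynomial in the size of the* SVL *instance, independently of $\kappa$.*

*Proof.* The map $f^0$ vanishes at $y^0=e/2+\beta^{-1}W^{-1}\xi^*$, and $\|y^0-e/2\|\le\gamma\beta^{-2}\le1/4$.

Let $X^1(y)$ be obtained from $\beta W(y-e/2)$ by selecting the coordinates of the block $X^1$ and multiplying them by their factors $\Lambda_k$. This map is affine, its linear part has norm at most $\Lambda_1$, and $X^1(y^0)=\tilde X^1$.

Put $a=\beta^4\mu$ and $\omega=\kappa a/(m\Lambda_1^2)$. For $(y,s)\in R^M\times R^m$ define
$$f(y,s)=\Big(f^0(y),\ \ \omega\big(s-\tfrac14e-\tfrac12X^1(y)\big)\Big).$$
This map vanishes at $y^*=(y^0,e/4+\tilde X^1/2)$. By Theorem 4.4(2), each of the last $m$ coordinates of $y^*$ lies in $[1/8,3/8]$ or in $[5/8,7/8]$, according as the corresponding digit of $a_T$ is $0$ or $1$. This proves (3).

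Consider a direction $(v,u)$. The first $M$ coordinate products of $(v,u)$ and $f'\cdot(v,u)$ are those of Lemma 5.5. The others have the form $\omega u_i(u_i-b_i)$ with $|b_i|\le\Lambda_1\|v\|$. Their sum is at least
$$-m\omega\Lambda_1^2\|v\|^2/4\ge-\kappa P(v).$$
The sum of all the products is therefore at least $-2\kappa P(v)$, which proves (2).

If $\|u\|\ge2\Lambda_1\|v\|$, one of the last $m$ products is at least $\omega\|(v,u)\|^2/2$. Otherwise $P(v)\ge a\|v\|^2\ge\omega\|(v,u)\|^2/4$. Lemma 2.3, with an admissible bound for $\|f'\|$ on $Q$, now gives (1). $\square$

A zero of $f$ in $Q$ solves (2.1). So Theorems 3.1, 5.6 and 2.7 yield the main result.

**Theorem 5.7.** *For every fixed $D\ge3$, the problem* UP($D$) *is polynomial-time equivalent to* SVL*, and hence complete for* PromiseUEOPL*. It remains complete when $\varepsilon=1/10$ and all Jacobians on $Q$ are promised to be $P_*(\kappa)$-matrices, for any fixed $\kappa>0$, or even for $\kappa=2^{-n}$ in dimension $n$. Under the assumptions of Theorem 2.7, none of these problems has a polynomial-time algorithm.*

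We finally return to the problem on the orthant considered in [1].

**Corollary 5.8.** SVL *reduces to approximating, within $1/10$, the solution of*
$$x\ge0,\qquad\hat f(x)\ge0,\qquad x^T\hat f(x)=0,$$
*where $\hat f$ is a uniform P-function on $R^n$ with a globally Lipschitz Jacobian. The map $\hat f$ is piecewise polynomial, and is given by (2.2) with a cubic $f$ and $\theta=\theta_{1/8}$.*

*Proof.* Take $f$ from Theorem 5.6. By Lemma 2.4, $\hat f=F_\theta$ is a uniform P-function. Its Jacobian is Lipschitz because $\theta$ is bounded and $\theta'$ is bounded and Lipschitz. Since $\theta(y^*)=y^*$, we have $\hat f(y^*)=0$, so $y^*$ is the unique solution. $\square$

Thus the curves of [1, Theorem 3.5] are universal: their end points can encode the end of any verifiable line. Our argument does not reach degrees one and two, since the substitution in Lemma 5.4 itself produces cubic terms. In particular, it does not settle the complexity of the P-matrix linear complementarity problem.
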